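\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ipcw}{\text{\upshape\textsc{ipcw}}}

\title{Aalen--Johansen as a conserved mean prediction:\\
a short proof of the augmented IPCW identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Mao's theorem that the Aalen--Johansen estimator equals an augmented inverse probability of censoring weighted estimator, whatever the working censoring function. Follow each subject's fitted Markov prediction over time, and freeze it when follow-up ends. The sample mean of these predictions never changes. The augmented estimator is a linear combination of the values of this mean, with coefficients that add to one, and the theorem follows. The proof avoids the simultaneous induction over all states and the integral equation for the weights used in the original argument, and it needs no integration by parts. It also gives a version of the identity that allows arbitrary ties.
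\end{abstract}

\section{Background}\label{sec:background}

Consider a process $Y$ moving among the states $0,\ldots,K$, and let $p_k(t)=\pr\{Y(t)=k\}$. From right-censored paths, \citet{aalen1978} estimate this probability by
\begin{equation}\label{eq:aj}
 \widehat p_k(t)=n^{-1}\sum_{i=1}^n\widehat P_{Y_i(0),k}(0,t),\qquad
 \widehat P(s,t)=\prod_{s<u\le t}\{I+\mathrm d\widehat\Lambda(u)\},
\end{equation}
where $\mathrm d\widehat\Lambda(u)$ is the matrix of Nelson--Aalen increments and time increases from left to right in the product. The formula comes from Markov theory, but its consistency under independent censoring does not depend on that theory \citep{datta2001}.

Product-limit estimators have several exact representations. The Kaplan--Meier estimator solves a self-consistency equation and results from redistributing censored mass to the right \citep{efron1967}. It is also an inverse probability of censoring weighted (IPCW) average \citep{satten2001}. \citet{yan2026} carry the last two representations over to \eqref{eq:aj}. \citet{mao2026} found a further one: $\widehat p_k(t)$ is an IPCW estimator plus a censoring martingale integral of the predictions $\widehat P$, for any working censoring function. His efficiency analysis of the Aalen--Johansen rests on this identity.

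The only earlier proof of the identity that we know is Mao's. It begins with an integral equation for the censoring weights. It then advances the horizon $t$ by induction, for all target states at once. The changes in the IPCW and augmentation terms are shown to cancel between transitions, and each term is shown to obey the forward recursion of \eqref{eq:aj} at a transition.

Related identities have been obtained by summation by parts, which rewrites an augmented estimator as an initial prediction plus weighted residuals. If the fit makes those residuals sum to zero, only the initial prediction remains. This is the idea behind the sequential regression estimator of \citet{bang2005}. \citet[Section~4]{xu2026} give the rearrangement for survival data in discrete time and identify a weighted Kaplan--Meier estimator as an augmented one. Continuous-time forms of the rearrangement appear in \citet[Theorem~3.2]{mukhin2026} and \citet[Lemma~4]{tenkorang2026}.

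We borrow the vanishing residual sums from this literature, and from Efron the replacement of a censored outcome by its fitted value. Our simplification is to apply that replacement at every intermediate time, with the horizon and target state held fixed. Every subject's contribution then becomes the same linear functional of one step function, and the mean of these step functions is constant. The censoring weights and the Markov fit are thereby handled separately, each in a few lines. None of the results cited above is used in the proof.

\section{Aalen--Johansen as a conserved mean prediction}

\subsection{Observed data and the censoring weights}\label{sec:data}

We keep the setting and notation of \citet{mao2026}. Fix a state $k$ and a time $t>0$. Subject $i$ has a right-continuous path $Y_i$, an absorption time $D_i\le\infty$ and a censoring time $C_i>0$. The path is observed on $[0,X_i]$, where $X_i=C_i\wedge D_i$, and finitely many transitions are observed by $t$. An integral $\int_0^a$ is over $(0,a]$.

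Write $R_j(u)=\{i:X_i\ge u,\,Y_i(u-)=j\}$ for the risk set of state $j$, and $n_j(u)$ for its size. By definition, the $(j,l)$ entry of $I+\mathrm d\widehat\Lambda(u)$ is the fraction of $R_j(u)$ found in state $l$ at $u$. If $R_j(u)$ is empty, as it always is for an absorbing $j$, row $j$ is that of the identity matrix. In particular,
\begin{equation}\label{eq:end}
 \widehat P_{jk}(s,t)=I(j=k)\quad\text{if $s=t$ or $j$ is absorbing.}
\end{equation}

A working censoring function is a nonincreasing, right-continuous $G^*$ with $G^*(0-)=G^*(0)=1$ and $G^*(t)>0$. It may be misspecified and may depend on the data. Put $\mathrm d\Lambda^*=-\mathrm dG^*/G^*_-$ and $N_i^C(s)=I(C_i\le s,\,C_i<D_i)$, and define
\begin{align*}
 \widehat p_k^{\ipcw}(t;G^*)&=n^{-1}\sum_{i=1}^n\frac{I\{C_i\ge D_i\wedge t,\,Y_i(t)=k\}}{G^*\{(D_i\wedge t)-\}},\\
 M_i^C(s;G^*)&=N_i^C(s)-\int_0^sI(X_i\ge u)\dd\Lambda^*(u).
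\end{align*}

Mao's identity requires two conditions on ties:
\begin{itemize}
\item[(a)] $G^*$ is continuous at $t$ and at each observed transition time;
\item[(b)] no subject is censored at $t$ or at one of its own transition times.
\end{itemize}
Condition (a) is his hypothesis on $G^*$. Condition (b) has probability one under his assumption that $C_i$ is continuously distributed and independent of $Y_i$, and his proof also sets aside the samples that violate it. We make no other use of the distribution of the data.

\subsection{The finite-sample identity}

\begin{theorem}[\citealp{mao2026}]\label{thm:id}
For every sample and working censoring function satisfying {\upshape(a)} and {\upshape(b)},
\begin{equation}\label{eq:id}
 \widehat p_k(t)=\widehat p_k^{\ipcw}(t;G^*)
 +n^{-1}\sum_{i=1}^n\int_0^t\frac{\widehat P_{Y_i(s-),k}(s,t)}{G^*(s)}\dd M_i^C(s;G^*).
\end{equation}
\end{theorem}

\begin{proof}
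Let $T_i=X_i\wedge t$, and let
\[
 F_i(s)=\widehat P_{Y_i(s\wedge T_i),k}(s\wedge T_i,t)
\]
be the prediction for subject $i$, frozen at $T_i$. We claim that
\begin{equation}\label{eq:cons}
 n^{-1}\sum_{i=1}^nF_i(s)=\widehat p_k(t)\qquad(0\le s\le t).
\end{equation}
At $s=0$ this is \eqref{eq:aj}. The $F_i$ are right-continuous step functions, so it is enough to check that their sum has no jump at any $u\in(0,t]$. A subject outside the risk sets at $u$ is already frozen. For $i\in R_j(u)$, the relation $\widehat P(u-,t)=\{I+\mathrm d\widehat\Lambda(u)\}\widehat P(u,t)$ gives
\[
 F_i(u-)=\widehat P_{jk}(u-,t)=\frac1{n_j(u)}\sum_{m\in R_j(u)}F_m(u).
\]
Each risk set thus has the same total at $u-$ as at $u$, which proves \eqref{eq:cons}.

Next put $w=1/G^*$. Since $\mathrm dw=-\mathrm dG^*/(G^*G^*_-)=\mathrm d\Lambda^*/G^*$, the right-hand side of \eqref{eq:id} is the sample mean of
\[
\begin{split}
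 Z_i={}&I\{C_i\ge D_i\wedge t,\,Y_i(t)=k\}\,w(T_i-)
 +N_i^C(t)\widehat P_{Y_i(T_i-),k}(T_i,t)\,w(T_i)\\
 &-\int_0^{T_i}\widehat P_{Y_i(s-),k}(s,t)\dd w(s).
\end{split}
\]
If $C_i\ge D_i\wedge t$, the first term is $F_i(t)w(T_i)$ by \eqref{eq:end} and (a), and the second is zero by (b). Otherwise the first is zero and the second is $F_i(t)w(T_i)$ by (b). The integrand equals $F_i(s)$ except at observed transition times, to which $\mathrm dw$ gives no mass by (a). Hence
\begin{equation}\label{eq:lin}
 Z_i=F_i(t)w(T_i)-\int_0^{T_i}F_i(s)\dd w(s)
    =F_i(t)w(t)-\int_0^{t}F_i(s)\dd w(s),
\end{equation}
where the second equality holds because $F_i$ is constant on $[T_i,t]$. Averaging over $i$ and using \eqref{eq:cons}, we get
\[
 n^{-1}\sum_{i=1}^nZ_i=\widehat p_k(t)\left\{w(t)-\int_0^t\mathrm dw(s)\right\}
 =\widehat p_k(t)\,w(0)=\widehat p_k(t).\qedhere
\]
\end{proof}

\subsection{Interpretation and consequences}

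Read backwards in time, each factor of \eqref{eq:aj} replaces the predictions within a risk set by their average. Equation \eqref{eq:cons} says only that averaging preserves a sum. Table~\ref{tab:ex} shows this in a small illness--death sample. In the life--death model, the case $s=t$ of \eqref{eq:cons} is the self-consistency equation of \citet{efron1967}.

\begin{table}[htbp]
\centering
\setlength{\belowcaptionskip}{6pt}
\caption{Frozen predictions $F_i(s)$ of being dead at $t=5$ for four subjects starting in remission}
\label{tab:ex}
\begin{tabular}{@{}lcccc@{}}
\toprule
Observed history & $0\le s<1$ & $1\le s<2$ & $2\le s<4$ & $4\le s\le5$\\
\midrule
Relapse at 1, death at 4    & $3/8$ & $1/2$ & $1/2$ & $1$\\
Relapse at 2, censored at 3 & $3/8$ & $1/3$ & $1/2$ & $1/2$\\
Relapse at 2, alive at 5    & $3/8$ & $1/3$ & $1/2$ & $0$\\
In remission at 5           & $3/8$ & $1/3$ & $0$   & $0$\\
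\midrule
Mean                        & $3/8$ & $3/8$ & $3/8$ & $3/8$\\
\bottomrule
\end{tabular}
\end{table}

The proof has two further uses. First, it shows why $G^*$ is arbitrary. By \eqref{eq:lin}, $G^*$ only supplies coefficients, adding to one, for combining the mean predictions at different times, and those means are all equal. For example, $G^*\equiv1$ gives $Z_i=F_i(t)$, while a single drop to $1/2$ at a time $s\in(0,t)$ with no observed transition gives $Z_i=2F_i(t)-F_i(s)$. These choices and right-continuity recover \eqref{eq:cons} from \eqref{eq:id}, so the theorem is equivalent to the conservation of the mean prediction.

Second, the proof of \eqref{eq:cons} used neither (a) nor (b). Both conditions can therefore be dropped, provided that the augmentation treats a transition as preceding a censoring recorded at the same time. This is the usual convention for tied survival data; see \citet{strawderman2023} for its role in IPCW representations of the Kaplan--Meier estimator.

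\begin{proposition}\label{prop:ties}
Let $\widetilde M_i^C(s;G^*)=N_i^C(s)-\int_0^sI(C_i\ge u,\,D_i>u)\dd\Lambda^*(u)$. For every sample and every working censoring function, with no restriction on ties,
\begin{equation}\label{eq:ties}
 \widehat p_k(t)=\widehat p_k^{\ipcw}(t;G^*)
 +n^{-1}\sum_{i=1}^n\int_{(0,t)}\frac{\widehat P_{Y_i(s),k}(s,t)}{G^*(s)}\dd\widetilde M_i^C(s;G^*).
\end{equation}
\end{proposition}

Appendix~\ref{app:ties} contains the proof. Under (a) and (b), each subject's integral in \eqref{eq:ties} equals its integral in \eqref{eq:id}. Without them, \eqref{eq:ties} still covers data recorded in whole days, for example, with $G^*$ a Kaplan--Meier estimator that jumps at transition times.

\appendix
\begin{center}
{\Large\bfseries Appendix}
\end{center}

\section{Proof of Proposition~1}\label{app:ties}

Keep $T_i$, $F_i$ and $w$ from the proof of Theorem~\ref{thm:id}, and let $A_i=\{s\in(0,t):C_i\ge s,\,D_i>s\}$. The compensator in \eqref{eq:ties} contributes $-\int_{A_i}F_i(s)\dd w(s)$ for subject $i$.

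If $C_i\ge D_i\wedge t$, then $A_i=(0,T_i)$, the IPCW summand is $F_i(t)w(T_i-)$ by \eqref{eq:end}, and $N_i^C$ has no jump in $(0,t)$. Otherwise $A_i=(0,T_i]$, the IPCW summand is zero, and the jump of $N_i^C$ contributes $F_i(t)w(T_i)$. In either case these two parts total $F_i(t)\{1+\int_{A_i}\mathrm dw(s)\}$. The whole contribution of subject $i$ is therefore
\[
 F_i(t)+\int_{A_i}\{F_i(t)-F_i(s)\}\dd w(s)
 =F_i(t)+\int_{(0,t)}\{F_i(t)-F_i(s)\}\dd w(s),
\]
since the integrand vanishes for $s\ge T_i$. By \eqref{eq:cons}, the first term has sample mean $\widehat p_k(t)$ and the integrand has sample mean zero at every $s$. This proves \eqref{eq:ties}.

\end{document}
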